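# Round-Optimal Federated Submodular Bandits and Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of limited communication for agents that jointly maximize a monotone submodular reward over sets of at most $k$ out of $n$ arms. The agents receive bandit feedback, adapt freely to their own observations, and share everything they know in each of $R$ communication rounds. When the horizon $T$ is too short for one agent to try all arms but long enough for the population to do so, and $k$ is suitably large relative to $R$ and small relative to $T$, the minimax per-agent $(1-1/e)$-regret is
$$\Theta\!\left(T\Big/\Big(1+\frac{R\log T}{\log n}\Big)^{2}\right),$$
with no hidden logarithms. Offline, if each agent makes polynomially many queries on at most $s$ arms between rounds, the ratio $1-1/e-\epsilon$ takes $\Theta\big(\frac{\log n}{\log s}\epsilon^{-1/2}\big)$ rounds. For MapReduce, this improves the known $\mathcal O(1/\epsilon)$ round bound to $\mathcal O(\epsilon^{-1/2})$ and shows that no polynomial-query algorithm does better. Removing $\epsilon$ entirely needs $\Omega(k^{1/3})$ rounds, and $\mathcal O(\sqrt k)$ rounds suffice.

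## 1. Introduction

In a combinatorial multi-armed bandit with *bandit feedback*, an agent plays a set of arms and sees one noisy reward for the whole set. The central example is a monotone submodular reward under a cardinality constraint, which covers recommendation, influence maximization and data summarization. The natural benchmark is the fraction $\alpha=1-1/e$ of the optimum. The greedy algorithm attains it (Nemhauser et al., 1978), and polynomially many queries cannot attain a larger constant (Nemhauser & Wolsey, 1978).

Federated learning lets $m$ agents divide the exploration. The C-MA-MAB framework of Fourati et al. (2024) turns a resilient offline $(\alpha-\epsilon)$-approximation into a federated algorithm with sublinear $\alpha$-regret and linear speedup. For monotone submodular rewards it uses $\tilde{\mathcal O}(n)$ or $\mathcal O(nk)$ communication rounds, depending on the subroutine. Batching the queries of each greedy step reduces this to $k$. Those authors observe that distributed methods which split the arms among agents lose in approximation ratio, and they leave regret lower bounds open.

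This raises a basic question: how much of the error $\epsilon$ can be eliminated with $R$ rounds? Lower bounds on the adaptivity of parallel algorithms do not answer it, because an agent may run a long sequential computation, such as the entire greedy algorithm, between two rounds. The offline form of the question is the round complexity of submodular maximization in MapReduce. There the best known bound is $\mathcal O(1/\epsilon)$ (Barbosa et al., 2016; Liu & Vondrák, 2019), and we know of no earlier lower bound polynomial in $1/\epsilon$.

We show that the unavoidable error is of order $(H/R)^2$ for $R\ge H$. Here $H=\log n/\log s$, and $s$ is the number of arms that one agent can examine between rounds.

**Contributions:** We give a resilient distributed greedy algorithm with error $\mathcal O(H^2/R^2)$ (Lemma 4.2 and Theorem 5.3). We prove a matching lower bound that holds with noiseless rewards, unbounded messages, and polynomially many locally adaptive agents (Theorem 5.4). Together they determine the minimax regret (Theorem 5.5) and the offline round complexity (Corollaries 6.1 and 6.2) up to constant factors. For the exact ratio $\alpha$, our bounds do not match.

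| Setting | Prior result | This work |
|---|---|---|
| Federated bandits, $R$ rounds | Upper bounds with $\tilde{\mathcal O}(n)$ or $\mathcal O(nk)$ rounds$^*$ | Regret $\Theta\big(T/(1+R\log T/\log n)^2\big)$ |
| MapReduce, memory $\tilde{\mathcal O}(\sqrt{nk})$, ratio $\alpha-\epsilon$ | $\mathcal O(1/\epsilon)$ rounds$^{**}$ | $\Theta(\epsilon^{-1/2})$ rounds |
| $s$ arms per agent, ratio $\alpha-\epsilon$ | No tight bound | $\Theta\big(\frac{\log n}{\log s}\epsilon^{-1/2}\big)$ rounds |
| MapReduce, ratio exactly $\alpha$ | $\mathcal O(k)$ rounds (greedy) | $\Omega(k^{1/3})$ and $\mathcal O(\sqrt k)$ rounds |

*Table 1. Results for monotone submodular rewards under a cardinality constraint. Parameter ranges appear in the theorems. $^*$Fourati et al. (2024). $^{**}$Barbosa et al. (2016), Liu & Vondrák (2019).*

## 2. Problem Statement

Let $\Omega$ be a set of $n\ge2$ arms. A set is *feasible* if it has at most $k$ arms. The unknown function $f:2^\Omega\to[0,1]$ is monotone and submodular: the marginal $f(x\mid S)=f(S\cup\{x\})-f(S)$ is nonnegative and non-increasing in $S$. Let $S^\star$ be an optimal feasible set and $f^\star=f(S^\star)$.

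At each time $t\le T$, each of $m$ agents plays a feasible set $S_{i,t}$. Its reward lies in $[0,1]$, has mean $f(S_{i,t})$, and is i.i.d. given the set. In a *communication round*, the agents upload arbitrary messages to a server, which broadcasts an arbitrary reply. At most $R$ rounds take place, scheduled by the server or triggered by any agent. The expected $\alpha$-regret of agent $i$ is
$$\mathbb E[\mathcal R_i(T)]=\mathbb E\sum_{t=1}^T\big(\alpha f^\star-f(S_{i,t})\big).$$
The minimax regret is the infimum over algorithms of the largest such value over instances and agents.

We also use an offline model.

**Definition 2.1 (protocol).** An *$(m,R,s,Q)$-protocol* is a randomized algorithm run by $m$ agents with an exact value oracle for $f$. It has $R+1$ *periods*, separated by $R$ communication rounds. In each period, each agent makes at most $Q$ adaptive queries, whose union contains at most $s$ arms. The agent chooses these arms freely and may query infeasible sets. The output is a feasible set that some agent has queried.

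An $R$-round MapReduce algorithm is such a protocol if each machine stores at most $s$ arms and queries only subsets of what it stores.

## 3. Related Work

Table 1 compares our guarantees with the closest earlier ones.

**Combinatorial Single-Agent Bandits:** Nie et al. (2023) convert robust offline algorithms into bandit algorithms. Tajdini et al. (2024) prove lower bounds against a greedy benchmark, which do not bound the $\alpha$-regret. Quinn & Aggarwal (2026) obtain $\alpha$-regret $\mathcal O(\min\{(nk)^{1/3}T^{2/3},nk^3\})$. An agent with $T\gg nk^3$ can therefore learn alone, and the interesting federated regime has shorter horizons.

**Multi-Agent and MapReduce:** Our online model and our notion of resilience come from Fourati et al. (2024). Kumar et al. (2015) introduced sample-and-prune. Barbosa et al. (2016) reach $\alpha-\epsilon$ in $\mathcal O(1/\epsilon)$ rounds by growing a pool of useful arms, and Liu & Vondrák (2019) do so with descending thresholds. Assadi & Khanna (2018) prove round lower bounds for distributed coverage that come from limited message length.

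Our algorithm combines pools and thresholds with the reweighting method of Clarkson (1995), which Assadi et al. (2019) used for distributed linear programming. The new ingredient is an analysis in which the error is the *product* of the two errors that pools and thresholds incur separately.

**Adaptive Complexity:** In the model of Balkanski & Singer (2018), all queries of a round are fixed in advance. There $\mathcal O(\log n/\epsilon^2)$ rounds suffice (Ene & Nguyen, 2019), and Li et al. (2020) show that $R$ rounds leave an error $\Omega(\min\{1/R,\log^2n/R^3\})$.

Our hard instance borrows their idea of a chain of hidden layers with a quadratic penalty, which resembles the hard quadratic of Nesterov (2004). It also uses the planted optimum of Nemhauser & Wolsey (1978). Our layers are so sparse that no agent can collect one alone, which neutralizes local adaptivity. They lie inside known blocks that interact only with their neighbors, which produces the error $1/R^2$.

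## 4. Reweighted-Greedy Framework

We first describe the offline algorithm and then its federated implementation.

### 4.1 Offline Resilient Approximation

**Definition 4.1 (Fourati et al., 2024).** A function $\bar f$ is a *$\xi$-controlled estimation* of $f$ if $|\bar f(S)-f(S)|\le\xi$ for all feasible $S$.

The algorithm takes integers $1\le D\le N\le k$ and a bound $U\ge f^\star$. Set
$$W=(n/k)^{\frac1{D+1}},\qquad \kappa=\lceil k/N\rceil,\qquad \sigma=222\,kW\log n,\qquad \lambda_h=\frac{U\max\{0,N+D-h\}}{Nk}.$$

> **Algorithm 1: Reweighted-Greedy**
>
> **Initialize** $S\leftarrow\emptyset$, $h\leftarrow0$, and $p_x\leftarrow W^{-D}$ for every arm $x$.
>
> **While** $|S|<k$ and $h\le N+2D$:
>
> *# Leader period*
> 1. Form a sample $P$ containing each arm $x$ independently with probability $p_x$. Abort if $|P|>\sigma$.
> 2. Repeat at most $\kappa$ times, while $|S|<k$:
>    - Let $g=\max\{\lambda_h,\max_{x\in P}\bar f(x\mid S)\}$, and record the *checkpoint* $(S,g)$.
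>    - If $g>\lambda_h$, add a maximizing arm to $S$.
>    - Otherwise *close level $h$*: set $h\leftarrow h+1$ and leave Step 2.
>
> *# Multi-agent period*
>
> 3. Call $x$ a *violator* if $\bar f(x\mid S')>g$ for some checkpoint $(S',g)$ of this iteration. Set $p_x\leftarrow Wp_x$ for every violator.
>
> **Return** $\Theta=S$.

A sampled arm is never a violator, and an arm with $D$ violations has $p_x=1$. Hence **each arm is a violator in at most $D$ iterations.** We use this fact to prove the following lemma in Appendix A.

**Lemma 4.2 (resilience).** *If $\bar f$ is a $\xi$-controlled estimation and Algorithm 1 does not abort, then*
$$f(\Theta)\ge\Big(1-\big(1-\tfrac1k\big)^k\Big)f^\star-\frac{2D(D+1)U}{N^2}-4k\xi .$$

**Remark 4.3.** A step falls short of the greedy guarantee only because of optimal arms that are violators. On average these form an $\mathcal O(D/N)$ fraction of $S^\star$. Each was also below a recent threshold, so it beats the chosen arm by only $\mathcal O(D/N)\cdot U/k$. The two factors multiply.

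### 4.2 Offline-to-Online Multi-Agent Framework

The agents run Algorithm 1 with $U=1$. One agent, the leader, performs Steps 1 and 2 alone. For Step 3, the arms are divided evenly among all agents. A communication round follows each of the two periods.

The first time a value $\bar f(S)$ is needed, the responsible agent plays $S$ for $r^\star$ steps and stores the empirical mean, where
$$M=\sigma+2+\frac nm,\qquad r^\star=\Big\lceil (T/M)^{2/3}\log^{1/3}n\Big\rceil .$$
Stored values are shared and reused. Idle agents play any feasible set. Once the algorithm ends, every agent plays $\Theta$.

## 5. Theoretical Analysis

We bound the communication and local work, then the estimation error, and then the regret from both sides.

### 5.1 Communication Analysis

The following lemma is proved in Appendix B.

**Lemma 5.1.** *For any fixed $\bar f$, Algorithm 1 uses at most $4N+4D+2$ communication rounds and records at most $10k$ checkpoints. It aborts with probability at most $10n^{-3}$.*

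### 5.2 Estimation Analysis

Let $\xi=\sqrt{2\log n/r^\star}$. The *good event* $\mathcal E$ is that the exploration, run to completion, does not abort and coincides with a run on a $\xi$-controlled estimation. The following lemma is proved in Appendix C.

**Lemma 5.2.** $\mathbb P(\mathcal E)\ge1-50n^{-2}$.

### 5.3 Regret Analysis

**Theorem 5.3 (upper bound).** *For all integers $D\ge1$ and $1\le R\le k$, there is an algorithm with at most $R$ communication rounds under which every agent has*
$$\mathbb E[\mathcal R_i(T)]=\mathcal O\!\left(\frac{D^2T}{R^2}+k\Big(\frac nm+k\Big(\frac nk\Big)^{\frac1{D+1}}\log n\Big)^{1/3}T^{2/3}\log^{1/3}n\right).$$

When $m\le(n/k)^{D/(D+1)}$, the second term is $\tilde{\mathcal O}(m^{-1/3}kn^{1/3}T^{2/3})$, the rate of C-MA-MAB with the greedy subroutine. The next theorem shows that the first term is unavoidable.

**Theorem 5.4 (lower bound).** *For every $\delta\in(0,1/2]$ there is a constant $C_\delta$ such that the following holds. Let $k\le s\le n^{1-\delta}$, let $m,Q\le n^{1/\delta}$, and put $H=\log n/\log s$. Suppose that*
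$$C_\delta H^2(1+R/H)^3\le k\le n^{\delta/12}.$$
*Then there is a distribution over monotone submodular $f:2^\Omega\to[0,1]$ such that, for every $(m,R,s,Q)$-protocol, with probability at least $1-1/n$ every feasible queried set satisfies*
$$f(S)\le\alpha f^\star-\frac1{2000\,(1+R/H)^2}.$$

We sketch the proof here and give it in full in Appendix D. The arms form $L\approx 1+R/H$ blocks along a path, and each block contains a few special arms. Using special arms of block $j$ lowers the value of ordinary arms of block $j+1$, but hardly affects its special arms. This is the only way to tell the two kinds apart, and it requires more special arms of block $j$ than one agent can find in a period. Nested decoys make each block take about $H$ rounds.

A set of value close to $\alpha f^\star$ must use nearly equal numbers of special arms in adjacent blocks. The normalized number must start near $1$, and it must end near $0$ because the last block has not been reached. Spreading this descent over $L$ links costs order $1/L^2$.

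Combining the two bounds gives our main result, proved in Appendix E.

**Theorem 5.5 (minimax regret).** *For every $\delta\in(0,1/2]$ there is a constant $C'_\delta$ such that the following holds. Put $H=\log n/\log T$, and suppose that*
$$(k\log n)^{24/\delta}\le T\le n^{1-\delta},\qquad \frac{n}{T^{1-\delta}}\le m\le n^{1/\delta},\qquad k\ge C'_\delta H^2(1+R/H)^3 .$$
*Then the minimax $\alpha$-regret with $R$ communication rounds is $\Theta\big(T/(1+R/H)^2\big)$, with absolute constants.*

**Remark 5.6.** For example, take $T=\sqrt n$, $m=n$ and $k=n^{1/200}$. The regret is then $\Theta(T/R^2)$ for all $1\le R\le ck^{1/3}$, where $c>0$ is a constant. Squaring the number of agents or removing the noise does not change this order.

## 6. Application to Distributed Submodular Maximization

With exact values, the same arguments give the offline round complexity. The proofs are in Appendix F.

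**Corollary 6.1.** *Fix $\delta\in(0,1/2]$ and put $H=\log n/\log s$. Suppose that $(k\log n)^{12/\delta}\le s\le n^{1-\delta}$, $2n/s\le m\le n^{1/\delta}$ and $Q=n^{1/\delta}$. Let $\epsilon\le10^{-5}$ and $k\ge C''_\delta H^2\epsilon^{-3/2}$, for a large enough constant $C''_\delta$. The fewest rounds with which a protocol achieves expected ratio $\alpha-\epsilon$ is*
$$\Theta\!\left(\frac{\log n}{\log s}\cdot\frac1{\sqrt\epsilon}\right).$$

**Corollary 6.2 (MapReduce).** *Let $k\ge88$ and $0\le\epsilon<1$.*

1. *With $\lceil\sqrt{n/k}\rceil$ machines of memory $\tilde{\mathcal O}(\sqrt{nk})$, a polynomial-time algorithm achieves ratio $\alpha-\epsilon$ with high probability in $\mathcal O(\min\{\epsilon^{-1/2},\sqrt k\})$ rounds.*
2. *Fix $\delta\in(0,1/2]$ and let $k\le n^{\delta/12}$. With memory $n^{1-\delta}$, at most $n^{1/\delta}$ machines, and at most $n^{1/\delta}$ queries per machine, expected ratio $\alpha-\epsilon$ requires $\Omega(\min\{\epsilon^{-1/2},k^{1/3}\})$ rounds.*

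Thus no constant number of rounds gives the ratio $1-1/e$ with polynomially many queries, even if the data may be replicated polynomially many times.

## Conclusion

We have determined, up to constant factors, the trade-off between communication rounds, local exploration and approximation error for cardinality-constrained monotone submodular maximization. It holds both for federated bandits and for polynomial-query distributed algorithms. For constant $H$, the bounds match down to $\epsilon$ of order $k^{-2/3}$. Below that scale, including $\epsilon=0$, the round complexity lies between $k^{1/3}$ and $\sqrt k$, and we leave this gap open.

## A. Resilience Analysis

Logarithms are natural, $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$.

*Proof of Lemma 4.2.* Estimated and true marginals differ by at most $2\xi$.

Suppose $x$ is not a violator in the iteration that closes level $h'$. Its estimated marginal at the closing checkpoint is then at most $\lambda_{h'}$. By submodularity, $f(x\mid S)\le\lambda_{h'}+2\xi$ from then on.

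Distinct levels are closed in distinct iterations, and $x$ is a violator at most $D$ times. So it is a non-violator for one of any $D+1$ closed levels. Whenever the current level is $h\ge D+1$, every arm therefore satisfies
$$f(x\mid S)\le\lambda_{h-D-1}+2\xi\le\lambda_h+\frac{(D+1)U}{Nk}+2\xi. \tag{1}$$

**Case 1: the algorithm ends with $|S|<k$.** Then $h=N+2D+1$ and $\lambda_{h-D-1}=0$. By (1),
$$f^\star-f(S)\le\sum_{x\in S^\star}f(x\mid S)\le2k\xi,$$
which implies the claim.

**Case 2: the algorithm adds $k$ arms.** Let $\mathcal V_j$ be the set of violators in iteration $j$. Consider a step of this iteration that adds the arm $y$ at the checkpoint $(S,g)$. Then $g>\lambda_h$ and $f(y\mid S)\ge g-2\xi$. We claim that
$$f^\star-f(S)\le k(g+2\xi)+|S^\star\cap\mathcal V_j|\,\frac{(D+1)U}{Nk}. \tag{2}$$

If $h\le D$, then $kg>U\ge f^\star$, and (2) holds. Otherwise, bound the left side by $\sum_{x\in S^\star}f(x\mid S)$. A non-violator contributes at most $g+2\xi$. By (1), a violator contributes at most $g+2\xi+(D+1)U/(Nk)$. This proves (2).

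It follows that
$$f^\star-f(S\cup\{y\})\le\Big(1-\frac1k\Big)\big(f^\star-f(S)\big)+4\xi+|S^\star\cap\mathcal V_j|\,\frac{(D+1)U}{Nk^2}.$$
Each iteration has at most $\kappa\le2k/N$ steps, and $\sum_j|S^\star\cap\mathcal V_j|\le Dk$. Unrolling the $k$ steps gives
$$f^\star-f(\Theta)\le\Big(1-\frac1k\Big)^kf^\star+4k\xi+\frac{2k}{N}\cdot Dk\cdot\frac{(D+1)U}{Nk^2}.\qquad\square$$

## B. Communication Rounds Analysis

*Proof of Lemma 5.1.* At most $N+2D+1$ iterations close a level. Every other iteration adds $\kappa$ arms or completes the solution, so there are at most $N$ of them. The total is at most $I=2N+2D+1\le5N$. Each iteration uses two rounds and records at most $\kappa$ checkpoints, and $I\kappa\le10k$.

Fix the state at the start of an iteration. Since $\bar f$ is fixed, the sequence of arms added in the iteration determines its checkpoints, and hence its violators. There are at most $n^{\kappa+1}$ such sequences.

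A fixed set $\mathcal V$ is disjoint from $P$ with probability at most $\exp(-\sum_{x\in\mathcal V}p_x)$, and the actual violator set is disjoint from $P$. By a union bound, except with probability $n^{-4}$, the actual violators satisfy $\sum_{x\in\mathcal V}p_x\le(\kappa+5)\log n$.

Initially $\sum_xp_x=kW$. As long as the preceding event has held in all iterations,
$$\sum_xp_x\le kW+WI(\kappa+5)\log n\le37\,kW\log n=\sigma/6 .$$
The Chernoff bound then gives $\mathbb P(|P|>\sigma)\le2^{-\sigma}\le n^{-4}$. The probability of aborting is thus at most $2In^{-4}\le10n^{-3}$. $\square$

## C. Estimation Analysis

*Proof of Lemma 5.2.* Draw in advance an independent empirical mean $\hat f(S)$ of $r^\star$ rewards for every feasible set. The exploration has the law of Algorithm 1 run on $\hat f$.

Let $\bar f(S)$ be $\hat f(S)$ clipped to $[f(S)-\xi,f(S)+\xi]$. This is a $\xi$-controlled estimation, independent of the algorithm's coins. By Lemma 5.1, the run on $\bar f$ aborts with probability at most $10n^{-3}$.

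The two runs agree until a clipped entry is read. At most $10k(n+1)\le20n^2$ entries are read. When an entry is first read, it is independent of the past, so by Hoeffding's inequality it is clipped with probability at most $2e^{-2r^\star\xi^2}=2n^{-4}$. The total failure probability is at most $40n^{-2}+10n^{-3}$. $\square$

## D. Lower Bound Analysis

This appendix proves Theorem 5.4.

### D.1 The Instance

Set
$$J=\lfloor(1-\delta)H\rfloor,\qquad L=\Big\lceil\frac{R+1}{J}\Big\rceil+1,\qquad K=\frac kL,$$
$$d=\Big\lceil\frac{28H}{\delta^2}\Big\rceil,\qquad \theta=\frac{Jd}{K},\qquad \pi=s^{-1-\delta/2}.$$
Since $(1-\delta)H\ge1$, we have $J\ge1$ and $H/4\le J\le H$. Hence $2\le L\le4(1+R/H)$. For large enough $C_\delta$, the hypothesis on $k$ gives
$$\frac1K\le\theta\le\frac1{800L^2},\qquad R+1\le k,\qquad L\le k. \tag{3}$$
It also makes $n$ larger than any required constant depending on $\delta$.

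Fix a known partition of $\Omega$ into blocks $X_1,\dots,X_L$, each of size at least $n/(2L)$. Each block contains nested classes
$$X_j\supseteq B_j^1\supseteq\dots\supseteq B_j^J\supseteq O_j ,$$
chosen as follows.

- In the first block, $B_1^l=X_1$ for all $l$.
- For $j\ge2$, each class $B_j^l$ keeps each arm of the preceding set independently with probability $\pi$.
- Each $O_j$ is an independent uniform subset of $B_j^J$ of size $\lfloor K\rfloor$. It is empty if $B_j^J$ is too small.

For $S\subseteq\Omega$, define
$$a_j=\frac{|S\cap(X_j\setminus B_j^1)|}{K},\qquad o_j=\frac{|S\cap O_j|}{K},$$
$$b_j=\frac1K\Big(|S\cap B_j^J|+\sum_{l=1}^{J-1}\min\big\{d,\,|S\cap(B_j^l\setminus B_j^{l+1})|\big\}\Big).$$
Thus $a_1=0$, $o_j\le\min\{b_j,1\}$, and $a_j+b_j\le|S\cap X_j|/K$.

Let $\varphi(o)=e^{-o}$ on $[0,\theta]$ and $\varphi(o)=e^{-\theta}(1+\theta-o)$ on $[\theta,1]$. This function is positive, decreasing, convex and continuously differentiable. With $c=e^{-\theta/2}$, put
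$$u_j=\max\big\{\theta,\;e^{-(b_j-o_j)}\varphi(o_j)\big\},\qquad w_j=\big(e^{-b_j/2}-c\big)_+,$$
$$\Gamma_j=e^{-(a_j+a_{j+1})/2}\Big(u_j+u_{j+1}-(w_j-w_{j+1})^2\Big).$$
The reward function is
$$f(S)=1-\frac1{2L}\Big(u_1+\sum_{j=1}^{L-1}\Gamma_j+e^{-a_L}u_L\Big). \tag{4}$$

### D.2 Submodularity

**Lemma D.1.** *For every choice of the nested classes, $f$ is monotone and submodular, takes values in $[0,1]$, and has $f(\emptyset)=0$.*

*Proof.* Let $\mathcal K$ be the family of nonnegative set functions $v$ whose decrements $\partial_xv(S)=v(S)-v(S\cup\{x\})$ are nonnegative and non-increasing in $S$. It is closed under nonnegative combinations. It is also closed under products and under maxima with a constant, because
$$\partial_x(vv')(S)=\partial_xv(S)\,v'(S)+v(S\cup\{x\})\,\partial_xv'(S),$$
$$\partial_x\max\{\theta,v\}(S)=\min\{\partial_xv(S),\,(v(S)-\theta)_+\}.$$

The functions $a_j$, $o_j$, $b_j$ and $z_j=b_j-o_j$ are monotone and submodular. A nonnegative, non-increasing, convex function of any one of them belongs to $\mathcal K$. Therefore $e^{-a_j/2}$, $w_j$ and $u_j$ belong to $\mathcal K$.

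Next we show that $u_j-w_j^2\in\mathcal K$. On $[0,\infty)\times[0,1]$, define the continuously differentiable function
$$\Phi(z,o)=e^{-z}\varphi(o)-\big(e^{-(z+o)/2}-c\big)_+^2=\begin{cases}2c\,e^{-(z+o)/2}-c^2,& z+o\le\theta,\\ e^{-z}\varphi(o),& z+o\ge\theta.\end{cases}$$
In each region $\Phi$ is positive, and both of its partial derivatives are nonpositive and non-decreasing in both variables. By continuity of the derivatives, this holds on the whole domain.

Adding a given arm to $S$ can increase only one of $z_j$ and $o_j$, and the increment is non-increasing in $S$. The decrement of $\Phi(z_j,o_j)$ is the integral, over this increment, of minus the corresponding partial derivative. It is therefore nonnegative and non-increasing in $S$, so $\Phi(z_j,o_j)\in\mathcal K$.

When $b_j\le\theta$, both $e^{-z_j}\varphi(o_j)$ and $\Phi(z_j,o_j)$ are at least $c^2>\theta$. When $b_j\ge\theta$, we have $w_j=0$. In both cases $u_j-w_j^2=\max\{\theta,\Phi(z_j,o_j)\}$, and this function is in $\mathcal K$.

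Finally,
$$\Gamma_j=e^{-a_j/2}\,e^{-a_{j+1}/2}\Big((u_j-w_j^2)+(u_{j+1}-w_{j+1}^2)+2w_jw_{j+1}\Big)\in\mathcal K .$$
Hence $1-f\in\mathcal K$. At $S=\emptyset$, every $u_j$ equals $1$ and every $\Gamma_j$ equals $2$, so $f(\emptyset)=0$. $\square$

### D.3 Typical Sets

List the random classes in the order $B_2^1,\dots,B_2^J,B_3^1,\dots,B_L^J$, and call them $Y_1,\dots,Y_{(L-1)J}$. By the choice of $L$, we have $(L-1)J\ge R+1$.

For $1\le q\le R+1$, let $Z_q=\bigcup_{q'\ge q}Y_{q'}$. Let $f_q$ be the function (4) after replacing every $O_j$, and every $Y_{q'}$ with $q'>q$, by the empty set. Call $S$ *$q$-typical* if

1. $|S\cap Z_q|\le d$, and
2. for every $j$, either $|S\cap O_j|\le d$ or $|S\cap B_j^J|\ge k^2$.

**Lemma D.2.** *If $S$ is $q$-typical, then $u_j=\max\{\theta,e^{-b_j}\}$ for all $j$, $b_L\le\theta$, and $f(S)=f_q(S)$.*

*Proof.* If $|S\cap O_j|\le d$, then $o_j\le\theta$, and the formula for $u_j$ is immediate. If $|S\cap B_j^J|\ge k^2$, then $b_j-o_j\ge kL-1\ge k$. Both $e^{-(b_j-o_j)}\varphi(o_j)$ and $e^{-b_j}$ are then at most $e^{-k}\le\theta$, and the formula again holds. So emptying the sets $O_j$ does not change $f(S)$.

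Write $Y_q=B_j^l$, and now empty the later classes.

- Blocks before $j$ are unaffected.
- In block $j$, the set $S$ has at most $d$ arms in $B_j^l$. They are counted in full both before and after the change. So $a_j$ and $b_j$ are unchanged, and $b_j\le ld/K\le\theta$.
- In a block $j'>j$, we have $b_{j'}\le\theta$ and $a_{j'}+b_{j'}=|S\cap X_{j'}|/K$, both before and after the change.

In particular $b_L\le\theta$, and the terms $u_1,\Gamma_1,\dots,\Gamma_{j-1}$ are unchanged.

For $j'\ge j$ we have $u_{j'}=e^{-b_{j'}}$ and $w_{j'}=\sqrt{u_{j'}}-c$. The identity $u+u'-(\sqrt u-\sqrt{u'})^2=2\sqrt{uu'}$ then gives
$$\Gamma_{j'}=2e^{-(a_{j'}+b_{j'}+a_{j'+1}+b_{j'+1})/2}\quad(j\le j'<L),\qquad e^{-a_L}u_L=e^{-(a_L+b_L)}.$$
These terms depend only on the sums $a_{j'}+b_{j'}$, so they are unchanged too. $\square$

**Lemma D.3.** *Suppose that $|O_j|=\lfloor K\rfloor$ for all $j$. Then every feasible $q$-typical set satisfies $f(S)\le\alpha f^\star-1/(120L^2)$.*

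*Proof.* The set $\bigcup_jO_j$ is feasible. It has $b_j=o_j\ge1-1/K\ge1-\theta$, so every $u_j$ is at most $2\theta$. Hence $f^\star\ge1-2\theta$.

Now let $S$ be feasible and $q$-typical. Define $2L$ *loads*: the two numbers $b_1$ and $a_L+b_L$, and, for $1\le j<L$,
$$\ell_j^+=\frac{a_j+a_{j+1}}2+b_j,\qquad \ell_j^-=\frac{a_j+a_{j+1}}2+b_{j+1}.$$
Lemma D.2 gives $u_j\ge e^{-b_j}$. Also $0\le w_j\le1-c\le\theta/2$. Summing over the loads $\ell$, we get
$$1-f(S)\ge\frac1{2L}\sum_\ell e^{-\ell}-\frac{\theta^2}8 . \tag{5}$$

The loads sum to $2\sum_j(a_j+b_j)\le2L$, so $\sum_\ell(\ell-1)\le0$. They also satisfy the telescoping identity
$$(b_1-1)-\sum_{j=1}^{L-1}\big[(\ell_j^+-1)-(\ell_j^--1)\big]=b_L-1\le\theta-1 .$$
Thus $\sum_\ell|\ell-1|\ge1-\theta$. Together these two facts give $\sum_\ell(\ell-1)_-\ge(1-\theta)/2$.

Apply $e^{-y}\ge1-y+y_-^2/2$ with $y=\ell-1$, and then the Cauchy–Schwarz inequality:
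$$\frac1{2L}\sum_\ell e^{-\ell}\ge\frac1e\Big(1+\frac1{4L}\sum_\ell(\ell-1)_-^2\Big)\ge\frac1e+\frac{(1-\theta)^2}{32eL^2}.$$
By (3) and (5),
$$\alpha f^\star-f(S)\ge\frac{(1-\theta)^2}{32eL^2}-\frac{\theta^2}8-2\theta\ge\frac1{120L^2}.\qquad\square$$

### D.4 Each Period Reveals One Class

*Proof of Theorem 5.4.* Fix the coins of the protocol. We may assume that it is defined, and respects the budgets $s$ and $Q$, for every sequence of answers. In the *masked run*, all queries of period $q$ are answered by $f_q$.

Suppose every query of the masked run is typical for its period. By Lemma D.2 and induction on the queries, the true run then coincides with the masked run. By Lemma D.3, it remains to show that three bad events have total probability at most $1/n$.

**A final class is small.** We have $\pi^J\ge n^{-(1+\delta/2)(1-\delta)}\ge n^{-1+\delta/2}$, so $\mathbb E|B_j^J|\ge n^{\delta/2}/(2L)$. By the Chernoff bound, except with probability $L\exp(-n^{\delta/2}/(16L))\le n^{-2}$,
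$$|B_j^J|\ge\frac{n^{\delta/2}}{4L}\ge K\quad\text{for all } j. \tag{6}$$

**Condition 1 fails.** In the masked run, everything that happens before period $q$ is determined by $Y_1,\dots,Y_{q-1}$. Condition on these classes. The remaining memberships of different arms in the classes $B_j^l$ are independent, and each arm lies in $Z_q$ with probability at most $\pi$.

Fix one agent. During period $q$ it sees only its own answers, and $f_q(S)$ depends only on the memberships of the arms in $S$. We may therefore reveal the memberships of an arm when this agent first includes it in a query. Given everything revealed earlier, each new arm lies in $Z_q$ with probability at most $\pi$.

The agent uses at most $s$ arms, so it meets more than $d$ arms of $Z_q$ with probability at most
$$(s\pi)^d=n^{-\delta d/(2H)}\le n^{-14/\delta}.$$
There are $(R+1)m\le n^{1+1/\delta}$ pairs of a period and an agent. A union bound gives a failure probability of at most $n^{-2}$.

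**Condition 2 fails.** Condition on all classes $B_j^l$, and assume (6). The masked run is now fixed, while the sets $O_j$ are still uniform. For a query with $|S\cap B_j^J|<k^2$,
$$\mathbb P\big(|S\cap O_j|>d\big)\le\Big(\frac{k^2K}{|B_j^J|}\Big)^d\le\big(4k^3n^{-\delta/2}\big)^d\le n^{-\delta d/8}\le n^{-3.5/\delta}.$$
There are at most $(R+1)LmQ\le n^{1+2/\delta}$ pairs of a query and a block. The failure probability is at most $n^{1-1.5/\delta}\le n^{-2}$.

The three probabilities sum to at most $3n^{-2}\le1/n$. Since $120L^2\le2000(1+R/H)^2$, the theorem follows. $\square$

We record a consequence. Put $\gamma=1/(2000(1+R/H)^2)$, so that $\gamma\ge1/(2000k)$. Any feasible queried set $S$, however it is selected, satisfies
$$\mathbb E\big[\alpha f^\star-f(S)\big]\ge\Big(1-\frac1n\Big)\gamma-\frac1n\ge\frac1{4000\,(1+R/H)^2}. \tag{7}$$

## E. Regret Analysis

*Proof of Theorem 5.3.* If $R<8D+2$ or $M>T$, the stated bound is $\Omega(T)$ and holds trivially. Otherwise take $N=\lfloor(R-4D-2)/4\rfloor$. Then $D\le N\le k$ and $N\ge R/13$. By Lemma 5.1, at most $R$ rounds are used.

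Each checkpoint requires at most $\sigma+1$ estimates from the leader, followed by at most $\lceil n/m\rceil$ estimates from each agent. Exploration therefore lasts at most $10kMr^\star$ steps, each with regret at most $1$. On $\mathcal E$, Lemma 4.2 bounds the regret of each later step. With Lemma 5.2,
$$\mathbb E[\mathcal R_i(T)]\le10kMr^\star+T\Big(\frac{2D(D+1)}{N^2}+4k\sqrt{\frac{2\log n}{r^\star}}+\frac{50}{n^2}\Big).$$
Substituting $r^\star$ and using $M\le T$ and $R\le n$ gives $\mathcal O\big(D^2T/R^2+k(M\log n)^{1/3}T^{2/3}\big)$. $\square$

*Proof of Theorem 5.5.*

**Upper bound.** For $R\le H$, use the trivial bound $T$. Otherwise apply Theorem 5.3 with $D=\lceil2H\rceil\le3H$; the hypothesis on $k$ ensures $R\le k$. The first term is $\mathcal O(H^2T/R^2)$.

Since $W\le\sqrt T$ and $n/m\le T^{1-\delta}$, we have $M=\mathcal O(kT^{1-\delta}\log n)$. The second term is therefore
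$$\mathcal O\big((k\log n)^{4/3}\,T^{1-\delta/3}\big)=\mathcal O(T/k),$$
because $T^{\delta/3}\ge(k\log n)^8$. This suffices, since $k\ge(1+R/H)^2$.

**Lower bound.** Take noiseless rewards. A federated algorithm can then be simulated by an $(m,R,kT,T)$-protocol. In each period, every agent runs its own policy as though uninterrupted, until it requests a round or reaches time $T$. At the next round, the agents find the earliest requested or scheduled time and discard all later steps. Every set actually played is a feasible query of this protocol.

Apply Theorem 5.4 with $\delta/2$ in place of $\delta$ and with $s=kT$. We have $k\le n^{\delta/24}$ and $s\le n^{1-\delta/2}$. Since $k\le T$, the ratio $\log n/\log s$ lies in $[H/2,H]$. The hypotheses thus hold with $C'_\delta=8C_{\delta/2}$.

Summing (7) over the $T$ plays of an agent gives expected regret at least $T/(16000(1+R/H)^2)$ on the random instance. Some fixed instance therefore has at least this regret. $\square$

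## F. Application to Distributed Submodular Maximization

We first make the guarantee multiplicative. One round finds $f_{\max}=\max_xf(\{x\})$, and $f_{\max}\le f^\star\le kf_{\max}$. Run Algorithm 1 in parallel for $U=2^jf_{\max}$, with $0\le j\le\lceil\log_2k\rceil$, and return the best output. One copy has $f^\star\le U\le2f^\star$.

We have $(1-1/k)^k\le e^{-1-1/(2k)}\le e^{-1}(1-1/(4k))$. Lemma 4.2 with $\xi=0$ and Lemma 5.1 then give, with probability at least $1-10n^{-3}$,
$$f(\Theta)\ge\Big(\alpha+\frac1{4ek}-\frac{4D(D+1)}{N^2}\Big)f^\star . \tag{8}$$
This takes $\mathcal O(N)$ rounds. In each period, the leader uses $\mathcal O(\sigma\log 2k)$ arms, and an agent performing Step 3 uses $\lceil n/m\rceil+\mathcal O(k\log 2k)$ arms.

*Proof of Corollary 6.1.* For the upper bound, take $D=\lceil2H\rceil$ and $N=\lceil2(D+1)/\sqrt\epsilon\rceil$. The hypotheses give $D\le N\le k$ and $W\le\sqrt s$. Every agent thus uses at most $s$ arms and at most $n^2\le Q$ queries per period. The term $1/(4ek)$ in (8) covers the failure probability, so the expected ratio is at least $\alpha-\epsilon$.

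For the lower bound, let $R=\lfloor H/(100\sqrt\epsilon)\rfloor$. Theorem 5.4 applies, and $4000(1+R/H)^2<1/\epsilon$ because $\epsilon\le10^{-5}$. Since $f^\star\le1$, inequality (7) rules out expected ratio $\alpha-\epsilon$. $\square$

*Proof of Corollary 6.2.* For Part 1, take $D=1$ and $N=\min\{\lceil\sqrt{8/\epsilon}\rceil,\lceil\sqrt{88k}\rceil\}\le k$. Since $8/88<1/(4e)$, the ratio in (8) is at least $\alpha-\epsilon$.

Each machine stores a fixed share of the arms and their probabilities, and sends its sampled arms to a central machine. The central machine performs Step 2 and returns the added arms and the checkpoint values. Since $\sigma=\mathcal O(\sqrt{nk}\log n)$, every machine uses memory $\tilde{\mathcal O}(\sqrt{nk})$.

For Part 2, apply Theorem 5.4 with $s=n^{1-\delta}$, so that $1\le H\le2$. Let $R$ be a sufficiently small constant multiple of $\min\{\epsilon^{-1/2},k^{1/3}\}$. Once this minimum exceeds a constant depending on $\delta$, the hypothesis on $k$ holds and the right side of (7) exceeds $\epsilon$. $\square$
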